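# Bracketing Limit Theorems for Sequences and Random Fields under Size-Dependent Mixing

Claude

*Autonomous unpublished manuscript*

## Summary

The stochastic equicontinuity theorem of Andrews & Pollard (1994) is freed from the assumption of strong mixing. The observations may be indexed by arbitrary finite subsets of $\mathbb Z^d$, and the mixing coefficient between two sets of $k$ sites at distance $r$ need only be of order $k^\tau r^{-a}$. Let $2\le Q<s\le\infty$. Equicontinuity in $\mathcal L^Q$ holds for all such arrays, and all classes with polynomial bracketing numbers and an envelope bounded in $\mathcal L^s$, if and only if $a\ge d\tau$ and $1/s+d/(2a)<1/Q$. The boundary $a=d\tau$ is included, although the ordinary central limit theorem can fail there. Off that boundary, the sufficiency extends to networks of polynomial growth.

*Key words:* Bracketing; Empirical process; Functional central limit theorem; Mixing random field; Stochastic equicontinuity.

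## 1 Introduction

Let $\{\xi_{ni}: i\in T_n\}$ be an array with $n$ observations in its $n$th row, and let $\mathcal F$ be a class of real functions. The empirical process is
$$
\nu_nf=n^{-1/2}\sum_{i\in T_n}\bigl(f(\xi_{ni})-\mathbb Ef(\xi_{ni})\bigr).
$$
The hard part of a functional limit theorem for $\nu_n$ is stochastic equicontinuity. In its $\mathcal L^Q$ form, for suitable seminorms $\rho_n$, this is the property
$$
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \Bigl\|\sup_{\rho_n(f-g)\le\delta}|\nu_nf-\nu_ng|\Bigr\|_Q=0. \tag{1.1}
$$
Andrews & Pollard (1994, Theorem 2.2) proved it for uniformly bounded classes and strong mixing arrays. Their conditions on the mixing coefficients and the $\mathcal L^2$ bracketing numbers are
$$
\sum_{r\ge1} r^{Q-2}\alpha(r)^{\gamma/(Q+\gamma)}<\infty,\qquad \int_0^1x^{-\gamma/(2+\gamma)}N(x)^{1/Q}\,dx<\infty, \tag{1.2}
$$
for some even $Q\ge2$ and some $\gamma>0$.

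Ben Hariz (2005) and Mohr (2020) weakened these conditions and admitted unbounded classes. Scholze & Steland (2024) treated sequential processes for nonstationary arrays. For polynomial mixing rates these are the closest predecessors of this paper, and they need faster mixing as the bracketing numbers grow. No such trade-off arises for multivariate distribution functions (Rio 2017, Chapter 7; Bücher 2015). Much larger classes can be handled under absolute regularity (Doukhan, Massart & Rio 1995) or under strong mixing at a geometric rate (Dedecker, Kroll, Merlevède & Wendler 2026).

All of these mixing conditions make the whole past nearly independent of the whole distant future. For spatial data the corresponding assumption is too severe, and one lets the coefficient depend on the sizes of the two sets of sites (Bolthausen 1982; Doukhan 1994; Jenish & Prucha 2009). The same relaxation is useful for time series, because small sets can decouple much faster than half-lines.

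This paper determines how much dependence on size can be allowed. Suppose the coefficient is $O(k^\tau r^{-a})$ for sets of $k$ sites at distance $r$ in $\mathbb Z^d$. In the simplest case, $Q=2$, property (1.1) holds for all such arrays and all uniformly bounded classes with polynomial bracketing numbers exactly when
$$
a>d\qquad\text{and}\qquad a\ge d\tau .
$$
Linear growth in $k$ therefore costs nothing. When $a=d\tau$, the hypothesis does not make two solid cubes of side $r$, at distance $r$, asymptotically independent. Only sparse sets are required to mix, so the proof cannot rest on an approximation by independent blocks. It works with random subsamples of the blocks.

Section 2 states the results, and Section 3 derives the positive ones from a maximal inequality that is proved in the Appendix. Section 4 gives applications, Section 5 the counterexamples, and Section 6 the extension to networks.

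## 2 Definitions and Statement of Results

Let $T_n\subset\mathbb Z^d$ have $n$ elements, where $n$ may be restricted to a subsequence. Nothing is assumed about the shape of $T_n$. The $\xi_{ni}$ take values in a measurable space and need not be identically distributed. For $A\subset T_n$ write $\xi_A=(\xi_{ni}:i\in A)$.

For random elements $X$ and $Y$, put
$$
\alpha(X,Y)=\sup\bigl\{|\mathbb P(E\cap E')-\mathbb PE\,\mathbb PE'|:E\in\sigma(X),\ E'\in\sigma(Y)\bigr\}.
$$
If the law of $(X,Y)$ is within total variation distance $\epsilon$ of some product law, then $\alpha(X,Y)\le3\epsilon$.

Call two sets of sites *$r$-separated* if they lie on opposite sides of an open slab of width $r$ perpendicular to a coordinate axis. Define
$$
\alpha(k,r)=\sup\bigl\{\alpha(\xi_A,\xi_B): A,B\subset T_n\text{ are $r$-separated},\ |A|\le k,\ |B|\le k,\ n\ge1\bigr\}.
$$
Fix $a>0$, $\tau\ge0$, $K\ge1$ and $2\le Q<s\le\infty$. The number $Q$ need not be an integer. The dependence assumption is
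$$
\alpha(k,r)\le Kk^\tau r^{-a}\qquad\text{for all }k\ge1,\ r>0. \tag{2.1}
$$
The members of $\mathcal F$ are measurable, and there is a measurable envelope $F$ with
$$
|f|\le F\ \text{ for }f\in\mathcal F,\qquad \sup_{n,i}\|F(\xi_{ni})\|_s\le K. \tag{2.2}
$$
Distances are measured by the averaged $\mathcal L^1$ seminorm $\rho_n(h)=n^{-1}\sum_{i\in T_n}\mathbb E|h(\xi_{ni})|$. Outer expectations are used for nonmeasurable suprema.

**Definition 2.1.** Write $N_n(\delta)$ for the least number of pairs $(f_j,b_j)$, with $f_j\in\mathcal F$, $b_j$ measurable and $\rho_n(b_j)\le\delta$, such that every $f\in\mathcal F$ satisfies $|f-f_j|\le b_j$ for some $j$. The bracketing numbers are *polynomial* if $\sup_nN_n(\delta)=O(\delta^{-v})$ for some finite $v$.

Put $\kappa=Qs/(2(s-Q))$, with $\kappa=Q/2$ when $s=\infty$. Thus $1/s+1/(2\kappa)=1/Q$.

**Theorem 2.2.** *Suppose that*
$$
a\ge d\tau\qquad\text{and}\qquad a>d\kappa. \tag{2.3}
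$$
*There are constants $c,\beta>0$, depending only on $(d,a,Q,s)$, and a constant $C$, depending also on $K$, with the following property. If (2.1) and (2.2) hold and*
$$
\sup_nN_n(\delta)\le K\exp\bigl(c\log^2(1/\delta)\bigr)\qquad\text{for }0<\delta\le1, \tag{2.4}
$$
*then for every $n$ and every $0<\delta\le1$,*
$$
\Bigl\|\sup_{f,g\in\mathcal F:\ \rho_n(f-g)\le\delta}|\nu_nf-\nu_ng|\Bigr\|_Q\le C\max(\delta,1/n)^\beta .
$$

Because $c$ does not depend on $K$, polynomial bracketing numbers of any degree satisfy (2.4) once $K$ is enlarged.

**Corollary 2.3 (Functional Limit Theorem).** *Assume (2.1)–(2.4). Let $\mathcal F$ be totally bounded under a semimetric $\rho$ for which $\rho_n(f-g)\le\rho(f,g)+o(1)$ uniformly in $f$ and $g$.*

(i) *If the finite-dimensional distributions of $\nu_n$ converge, then $\nu_n$ converges in distribution in $\ell^\infty(\mathcal F)$ to a process with uniformly $\rho$-continuous paths.*

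(ii) *If $a>d\tau$, it suffices that $\operatorname{cov}(\nu_nf,\nu_ng)$ converge for all $f$ and $g$. The limit is then Gaussian.*

For identically distributed observations, the $\mathcal L^1$ distance serves as $\rho$. Neither inequality in (2.3) can be relaxed.

**Theorem 2.4.** (i) *If $a<d\tau$, there are a strictly stationary field on $\mathbb Z^d$ satisfying (2.1) and a uniformly bounded class with polynomial bracketing numbers for which stochastic equicontinuity fails, even in probability, along a sequence of cubes.*

(ii) *If $a\le d\kappa$, there are an array and a class satisfying (2.1) and (2.2), with $N_n(\delta)\le2$, for which (1.1) fails. If $Q=2$, and either $d=1$ or $\tau\ge1$, they can be chosen so that it fails in probability.*

The theorem of Andrews & Pollard is contained in the case $d=1$, $\tau=0$, $s=\infty$. Indeed, by monotonicity the first condition in (1.2) gives (2.1) with $a=(Q-1)(Q+\gamma)/\gamma>Q/2=\kappa$. The second gives $N(x)=O(x^{-Q})$. Finally, their seminorm $\sup_{n,i}\|h(\xi_{ni})\|_2$ dominates every $\rho_n$.

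## 3 Proof of Theorem 2.2

Assume (2.1)–(2.3). The letter $C$ denotes constants that may change from line to line. The probabilistic content of the theorem is in the following inequality.

**Lemma 3.1.** *There are $\beta\in(0,1/2)$ and $C_0>0$, depending only on $(d,a,Q,s)$, and $C$, depending also on $K$, such that*
$$
\Bigl\|\max_{j\le N}|\nu_nh_j|\Bigr\|_Q\le C\exp\bigl(C_0\sqrt{\log N}\bigr)\,\delta^{2\beta}
$$
*whenever $\delta\ge1/n$ and $h_1,\dots,h_N$ are measurable functions with $|h_j|\le2F$ and $\rho_n(h_j)\le\delta$.*

A union bound over moments would give the factor $N^{1/Q}$, which is the source of the trade-off in (1.2). The factor here grows more slowly than any power of $N$. With it, a short version of the bracketing and chaining argument of Andrews & Pollard is enough.

*Chaining.* Take $c=\beta^2/(2C_0^2)$. We may assume $\delta\ge1/n$. Put $\delta_l=2^{-l}\delta$, and let $L$ be the last $l$ with $\delta_l\ge1/n$. By (2.4),
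$$
C_0\sqrt{2\log N_n(\delta_l)}\le C_0\sqrt{2\log K}+\beta\log(1/\delta_l).
$$
Let $0\le l\le L$, and let $\mathcal H$ consist of at most $N_n(\delta_l)^2$ functions with $|h|\le2F$ and $\rho_n(h)\le3\delta_l$. Lemma 3.1 then gives
$$
\Bigl\|\max_{h\in\mathcal H}|\nu_nh|\Bigr\|_Q\le C\delta_l^\beta. \tag{3.1}
$$

Fix a minimal bracketing at each level. It assigns to each $f$ a pair $(f_l,b_l)$ with $|f-f_l|\le b_l$ and $\rho_n(b_l)\le\delta_l$. Replacing $b_l$ by $\min(b_l,2F)$, we may assume $b_l\le 2F$. Since $\delta_L<2/n$,
$$
|\nu_nf-\nu_nf_L|\le\nu_nb_L+2n^{1/2}\rho_n(b_L)\le|\nu_nb_L|+4n^{-1/2}.
$$
The functions $b_L$ form a family to which (3.1) applies at level $L$. The differences $f_l-f_{l-1}$ form such a family at level $l$. Therefore
$$
\Bigl\|\sup_f|\nu_nf-\nu_nf_0|\Bigr\|_Q\le4n^{-1/2}+C\sum_{l=0}^L\delta_l^\beta\le C\delta^\beta. \tag{3.2}
$$
If $\rho_n(f-g)\le\delta$, then $\rho_n(f_0-g_0)\le3\delta$. Apply (3.1) at level $0$ to these differences, and apply (3.2) twice. The theorem follows. $\square$

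*Splitting the index set.* Lemma 3.1 and the Corollary both use an elementary geometric fact. Put $\eta=1/(4d)$.

**Lemma 3.2.** *Let $0<\epsilon<1$. Every $B\subset\mathbb Z^d$ with $m\ge2$ elements has a partition $U,G,V$ such that $|U|,|V|\ge\eta m$, $|G|\le\epsilon m$, and $U$ and $V$ are $(\epsilon m^{1/d}/8)$-separated.*

*Proof.* For each coordinate $l$, let $u_l$ be the least integer such that at least $\eta m$ sites of $B$ have $i_l\le u_l$. Let $v_l$ be the greatest integer such that at least $\eta m$ sites have $i_l\ge v_l$. The box $\prod_l[u_l,v_l]$ contains more than $m/2$ sites of $B$, hence at least two. Its longest side $[u_l,v_l]$ thus has length $\ell\ge1$, and $(2\ell)^d\ge(\ell+1)^d>m/2$. So $\ell\ge m^{1/d}/4$.

Cut this side into $\lceil1/\epsilon\rceil$ open intervals of equal length. One of them contains the $l$th coordinates of at most $\epsilon m$ sites. Let $G$ consist of those sites, and let $U$ and $V$ consist of the sites on either side. $\square$

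Put $\lambda=a/d$, so that $\lambda\ge\tau$ and $\lambda>\kappa$. The proof of Lemma 3.1 uses (2.1) only through two consequences.

**(P)** For every $u>1/\lambda$, $\ \sup_{n,i}\sum_{i'\in T_n}\alpha(\xi_{ni},\xi_{ni'})^u<\infty$.

**(S)** For every $\epsilon\in(0,1)$ there is a constant $K_\epsilon$ such that each $B\subset T_n$ with $m\ge2$ elements has a partition $U,G,V$ with $|U|,|V|\ge\eta m$, $|G|\le\epsilon m$, and
$$
\alpha(\xi_A,\xi_{A'})\le K_\epsilon(k/m)^\lambda\qquad\text{whenever }A\subset U,\ A'\subset V,\ |A|,|A'|\le k.
$$

Property (P) follows from $\sum_rr^{d-1-au}<\infty$, and (S) from Lemma 3.2. We also use Davydov's inequality (Hall & Heyde 1980, Corollary A.2): for $z>2$,
$$
|\operatorname{cov}(X,Y)|\le8\alpha(X,Y)^{1-2/z}\|X\|_z\|Y\|_z. \tag{3.3}
$$

*Proof of Corollary 2.3.* Theorem 2.2 gives stochastic equicontinuity under $\rho$. Together with total boundedness and finite-dimensional convergence, this implies (i) (Pollard 1990, Theorem 10.2).

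For (ii), let $h$ be a linear combination of members of $\mathcal F$, scaled so that $|h|\le2F$. Let $S_B$ be the centered sum of the $h(\xi_{ni})$ over $B\subset T_n$, with variance $v_B$ and characteristic function $\varphi_B$. Choose $Q'\in(2,3]$, with $Q'<s$, so that (2.3) holds with $Q'$ in place of $Q$. Lemma 3.1, applied with $N=1$ and with $B$ as a row, gives $\|S_B\|_{Q'}\le C|B|^{1/2}$.

Fix $2<u<Q'$, write $y=|t||B|^{1/2}$, and define
$$
\Delta(B)=\sup_{t\ne0}\ y^{-u}\bigl|\varphi_B(t)-e^{-t^2v_B/2}\bigr|.
$$
By Taylor expansion, the difference inside the absolute value is at most $C\min(y^{Q'},1)$ in modulus. Hence $\Delta^*=\lim_{m\to\infty}\sup_{n,\,|B|\ge m}\Delta(B)$ is finite.

Split a set $B$ of size $m$ as in Lemma 3.2. Because $a>d\tau$, we have $\alpha(\xi_U,\xi_V)=o(1)$ as $m\to\infty$, uniformly in $n$ and $B$ for fixed $\epsilon$. The moment bound and (3.3) give
$$
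|\varphi_B(t)-\varphi_U(t)\varphi_V(t)|\le Cy\sqrt\epsilon+o(1),\qquad |v_B-v_U-v_V|\le Cm\bigl(\sqrt\epsilon+o(1)\bigr),
$$
with $C$ independent of $\epsilon$. Also $|U|^{u/2}+|V|^{u/2}\le(1-\eta)^{u/2-1}m^{u/2}$. For $R>1$, treat the ranges $y<1/R$, $y>R$ and $1/R\le y\le R$ separately to get
$$
\Delta^*\le\max\bigl\{CR^{u-Q'},\ 2R^{-u},\ (1-\eta)^{u/2-1}\Delta^*+C_R\sqrt\epsilon\bigr\}.
$$
Let $\epsilon\to0$ and then $R\to\infty$. It follows that $\Delta^*=0$. Convergence of the covariances and the Cramér–Wold device now give Gaussian finite-dimensional limits. $\square$

## 4 Applications of Stochastic Equicontinuity

Theorem 2.2 implies that $\nu_n\hat f_n=\nu_nf_0+o_p(1)$ for random $\hat f_n\in\mathcal F$ whose $\rho_n$ distance from $f_0\in\mathcal F$ tends to zero in probability. This is the empirical process step in the treatment of $m$-estimators by Andrews & Pollard (1994, Section 4). The following examples show what the weaker dependence assumption adds.

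*Random balls.* Center balls at the points of a homogeneous Poisson process in $\mathbb R^d$. Let the radii be independent copies of a variable $R$ with $\mathbb P\{R>t\}=O(t^{-b})$, where $b>d$. Let $\xi_i$ be any fixed measurable function of the balls that meet the unit ball about $i$, viewed from $i$.

Take $r$-separated sets $A$ and $B$ of at most $k$ sites, with $r\ge4$. A ball that meets the unit neighborhoods of both has radius at least $r/4$. The expected number of such balls is at most
$$
Ck\,\mathbb E\bigl[(R+1)^d1\{R\ge r/4\}\bigr]\le Ckr^{d-b}.
$$
Deleting them makes $\xi_A$ and $\xi_B$ independent. Thus (2.1) holds with $\tau=1$ and $a=b-d$.

If $b>2d$, the covariances of bounded functions are summable. By Corollary 2.3(ii), every uniformly bounded class with polynomial bracketing numbers then obeys the functional central limit theorem on growing cubes. The condition on $b$ is best possible. If $\mathbb P\{R>t\}=t^{-2d}$ for $t\ge1$, the indicators that two sites at distance $r$ are covered have covariance at least a positive multiple of $r^{-d}$. The variance of $\nu_nf$ then diverges for this single indicator.

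*A slowly mixing time series.* Let $\xi_i$ be a stationary Gaussian sequence with covariance $(1+|r|)^{-a}$, plus independent standard Gaussian white noise, where $1<a\le2$. For jointly Gaussian vectors, $\alpha$ lies between $\varrho/(2\pi)$ and $\varrho$, where $\varrho$ is the largest correlation between linear combinations (Kolmogorov & Rozanov 1960).

All covariance matrices here dominate the identity, so $\alpha(k,r)\le kr^{-a}$. Theorem 2.2 applies with $Q=2$ to uniformly bounded classes satisfying (2.4). On the other hand, sums over two blocks of length $r$ at distance $r$ have correlation of order $r^{1-a}$. The usual strong mixing coefficients are therefore not even summable.

*The boundary $a=d\tau$.* Let $\tau>Q/2$. Choose a step function $\phi$, bounded by $1$ and not almost everywhere zero, that is orthogonal under $N(0,1)$ to all polynomials of degree less than $\lceil2\tau\rceil$. Place $T_n$ in a cube with $\lceil n^{1/d}\rceil$ sites per side. Give the $n$th row the density $1+\phi(n^{-1/2}\sum_i x_i)$ with respect to independent standard normals.

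Integrating out all but $l$ coordinates multiplies the Hermite component of $\phi$ of degree $j$ by $(l/n)^{j/2}$. Any $l$ coordinates are therefore within total variation distance $(l/n)^\tau/2$ of independent normals. Since only $r^d\le n$ is relevant, $\alpha(k,r)\le2(2k/r^d)^\tau$.

Condition (2.3) holds with $a=d\tau$ and $s$ large, and the observations have uniformly bounded moments of every order. Yet $n^{-1/2}\sum_i\xi_{ni}$ has the same nonnormal law for every $n$. Thus the strict inequality in Corollary 2.3(ii) is needed, and Theorem 2.2 covers arrays for which the ordinary central limit theorem is false.

## 5 Proof of Theorem 2.4

*Part (i).* The construction hides a small bias in one of many coordinates, where small samples cannot detect it. Put $\zeta=a/\tau<d$. For each $L\in\{2,4,8,\dots\}$ let
$$
N=\lceil L^{2(a+d)}\rceil,\qquad b=L^{-\zeta/2},
$$
and build a field $\xi^L$ with values in $\{-1,1\}^N$ as follows.

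Declare each site of $\mathbb Z^d$ a center with probability $L^{-d}$, independently. Give each center an independent label $(J,\sigma)$, uniform on $\{1,\dots,N\}\times\{-1,1\}$. Attach each site to the lexicographically first center within sup-distance $L$, if there is one. Given the centers and labels, let all the signs $\xi^L_{ij}$ be independent. They have mean zero, except that $\xi^L_{iJ}$ has mean $\sigma b$ when $i$ is attached to a center labeled $(J,\sigma)$.

This field is stationary and centered, and its restrictions to sets more than $2L$ apart are independent. Take the fields independent for different $L$, and put $\xi_i=(\xi_i^L)_L$. Let $\mathcal F$ consist of zero and the functions
$$
f_{Lj}(x)=L^{-(d-\zeta)/4}x^L_j.
$$
The number of these functions with supremum norm exceeding $\delta$ is polynomial in $1/\delta$. The rest lie in one bracket about zero, so the bracketing numbers are polynomial.

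To verify (2.1), use the second moment calculation familiar from signal detection (Ingster & Suslina 2003). Condition on the positions of the centers, and consider $k'\le2L^\zeta$ sites attached to one center. Their signs have density $N^{-1}\sum_jY_j$ with respect to independent fair signs, where
$$
Y_j=\tfrac12\sum_{\sigma=\pm1}\prod_i(1+\sigma bx_{ij}).
$$
Under fair signs the $Y_j$ are independent, with mean $1$ and second moment at most $(1+b^2)^{k'}\le e^2$. The total variation distance from fair signs is therefore at most $2N^{-1/2}$. Sites attached to different centers are conditionally independent. Hence, on any set of at most $2L^\zeta$ sites, the law of $\xi^L$ is within $4L^dN^{-1/2}\le4L^{-a}$ of the law of fair signs.

Now let $A$ and $B$ be $r$-separated sets of at most $k$ sites. If $k>(r/2)^\zeta$, then $k^\tau r^{-a}>2^{-a}$ and (2.1) is trivial for $K\ge 2^a$. Otherwise, the components with $2L<r$ are exactly independent on $A$ and $B$, and the preceding bound applies to all the other components. The law of $(\xi_A,\xi_B)$ is then within $\sum_{L\ge r/2}4L^{-a}=O(r^{-a})$ of a product law, the sum being over powers of two. This proves (2.1).

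Finally, let $T_n$ be a cube of $n=L^d$ sites. With probability tending to $\exp(-3^d)$, its $L$-neighborhood contains exactly one center, and that center lies in $T_n$. Given this event and the label $(J,\sigma)$, the variable $n^{-1/2}\sum_{i\in T_n}\xi^L_{iJ}$ has mean $\sigma L^{(d-\zeta)/2}$ and variance at most $1$. By Chebyshev's inequality,
$$
\max_j|\nu_nf_{Lj}|\ge L^{(d-\zeta)/4}-2
$$
with probability bounded away from zero. Since $\max_j\rho_n(f_{Lj})\to0$, equicontinuity fails.

*Part (ii).* Place $T_n$ in a cube with $\lceil n^{1/d}\rceil$ sites per side. With probability $n^{-\kappa}$ let all the $\xi_{ni}$ equal $n$, and otherwise let them all equal $0$. Separation is possible only for $r^d\le n$, so $\alpha(k,r)\le r^{-d\kappa}\le r^{-a}$ for $r\ge1$.

Let $\mathcal F$ consist of zero and the functions $f_l=l^{\kappa/s}1_{\{l\}}$, $l\ge1$, with envelope $F=\sum_lf_l$. Then $\|F(\xi_{ni})\|_s=1$, and the pairs $(f_n,0)$ and $(0,F-f_n)$ show that $N_n(\delta)\le2$. We have $\rho_n(f_n)\to0$, but
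$$
\|\nu_nf_n\|_Q\ge(1-n^{-\kappa})\,n^{1/2+\kappa/s-\kappa/Q}=1-n^{-\kappa}.
$$

For failure in probability when $Q=2$, take $m=L^d$, $M=\lceil m^\kappa\rceil$ and $n=mM$, with $L\to\infty$. Let $T_n$ be a union of $M$ disjoint cubes of $m$ sites. Independently for each cube, let all its variables equal $n$ with probability $1/M$, and $0$ otherwise. Form the class as before from the functions $f_n=M^{1/s}1_{\{n\}}$.

Two $r$-separated sets of at most $k$ sites share no cube unless $r<L$. They share at most $k$ cubes, and at most one if $d=1$. Setting the variables in the shared cubes to zero makes the two sets independent. Hence $\alpha(k,r)\le3kr^{-d\kappa}$, and the factor $k$ can be dropped if $d=1$.

With probability tending to $1/e$ all the variables vanish, and then $|\nu_nf_n|=m^{1/2}M^{1/s-1/2}\to1$. Again $\rho_n(f_n)\to0$. $\square$

## 6 Overview and Extensions

The two halves of the argument rest on the same observation. Up to logarithmic factors, a deviation of size $t$ in a sum of $m$ bounded vectors is visible in a random sample of $k=(m/t)^2$ of them. Deviations much larger than $\sqrt m$ can therefore be examined on sets with $k/m$ small, where (S) applies. When $a<d\tau$, the mixing assumption gives out before the samples are large enough, and the bias of Section 5 escapes detection.

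Since the lattice enters only through (P) and (S), other index sets can be treated.

**Theorem 6.1.** *Let each $T_n$ be a metric space of $n$ points, with distinct points at distance at least $1$. Suppose that, for some real $d>0$, every closed ball of radius $r\ge1$ has at most $Kr^d$ points. Interpret "$r$-separated" as "at distance at least $r$". If (2.3) is replaced by $a>d\max(\tau,\kappa)$, then Theorem 2.2 and Corollary 2.3 remain true, with constants that may also depend on $\tau$.*

*Proof.* Choose $\lambda$ with $\max(\tau,\kappa)<\lambda<a/d$. Summation over dyadic shells gives (P). We verify (S) with $\eta=1/4$ by the ball-growing method of Awerbuch (1985). For $m<8K$, split $B$ into nearly equal halves and enlarge $K_\epsilon$. Otherwise put
$$
R=\Bigl(\frac m{8K}\Bigr)^{1/d},\qquad J=\Bigl\lceil\frac{\log m}{\log(1+\epsilon)}\Bigr\rceil,\qquad r=R/J.
$$
Choose a point of $B$ not yet assigned, and let $n_l$ count the unassigned points of $B$ within distance $lr$ of it. Some $l<J$ has $n_{l+1}\le(1+\epsilon)n_l$, for otherwise $n_J>m$. Assign the $n_l$ inner points to $U$ and the next $n_{l+1}-n_l$ points to $G$. Repeat until $|U|\ge m/4$, and call the remainder $V$.

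Each step adds at most $m/8$ points to $U$. Thus $|U|\le3m/8$, $|G|\le\epsilon|U|$ and $|V|\ge m/4$. The sets $U$ and $V$ are at distance at least $r$. Subsets of at most $k$ points therefore have coefficient at most
$$
C_\epsilon k^\tau m^{-a/d}(\log m)^a\le K_\epsilon(k/m)^\lambda .
$$
At $k=m$ the left side tends to zero, as the proof of Corollary 2.3(ii) requires. The rest of the argument is unchanged. $\square$

The sharpness established here concerns the exponents $a$ and $\tau$. No optimality is claimed for $c$ or $\beta$. Condition (2.4) also excludes the classes with polynomially growing *entropy* that Dedecker et al. (2026) treat under geometric strong mixing.

## Appendix: Proof of Lemma 3.1

The proof adapts the recursion over two halves of a sum that Ibragimov (1975) used for $\rho$-mixing sequences. The halves are replaced by random subsamples, as in Maurey's empirical method (Pisier 1981). Their interaction is controlled by a distribution function inequality in the manner of Burkholder (1973).

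The condition $\lambda>\kappa$ reads $1/s+1/(2\lambda)<1/Q$. Since it is strict, we may increase $Q$ slightly and replace an infinite $s$ by a large finite one. So assume $2<Q<s<\infty$.

For $x,y\in\mathbb R^N$ write
$$
|x|_p=\Bigl(N^{-1}\sum_j|x_j|^p\Bigr)^{1/p},\qquad |x|_\infty=\max_j|x_j|,\qquad \langle x,y\rangle=N^{-1}\sum_jx_jy_j.
$$
Then $|x|_p\le|x|_\infty\le N^{1/p}|x|_p$.

Random vectors with $|u|_2,|v|_2\le1$ satisfy
$$
|\mathbb E\langle u,v\rangle-\langle\mathbb Eu,\mathbb Ev\rangle|\le8\alpha(u,v). \tag{A.1}
$$
Dimension-free inequalities of this kind go back to Dehling & Philipp (1982). To obtain (A.1), recall Grothendieck's inequality (see Pisier 2012): for a real matrix $(c_{ij})$ and vectors $u_i,v_j$ in the unit ball of a Hilbert space,
$$
\Bigl|\sum c_{ij}\langle u_i,v_j\rangle\Bigr|\le2\max_{\sigma_i,\sigma_j'=\pm1}\Bigl|\sum c_{ij}\sigma_i\sigma_j'\Bigr|.
$$
If $u$ and $v$ take finitely many values $u_i$ and $v_j$, let $c_{ij}$ be the covariance of $1\{u=u_i\}$ and $1\{v=v_j\}$. The maximum is then at most $4\alpha(u,v)$. The general case follows by discretization.

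The first lemma says that two vectors with nearly independent approximations are seldom large in the same coordinates.

**Lemma A.1.** *Let $q>Q$, $p\ge2Q$, $0<\epsilon<1$ and $D>0$. Suppose the random vectors $x,y\in\mathbb R^N$ satisfy:*

(i) *$\mathbb E|x_j|\le D$ and $\mathbb E|y_j|\le D$ for every $j$;*

(ii) *for each $t\ge D$ there are random vectors $x',y'$, possibly on an extended probability space, with*
$$
\alpha(x',y')+\mathbb P\bigl\{\max(|x-x'|_\infty,|y-y'|_\infty)>t\bigr\}\le K_1(D/t)^q.
$$
*Then, with $C$ depending only on $(K_1,q,Q)$,*
$$
\bigl\||x+y|_p\bigr\|_Q\le(1+8\epsilon)\bigl(\mathbb E|x|_p^Q+\mathbb E|y|_p^Q\bigr)^{1/Q}+C(2/\epsilon)^pD.
$$

*Proof.* Put $L=(2/\epsilon)^p$, $Z=\max(|x|_p,|y|_p)$ and
$$
W=\Bigl(N^{-1}\sum_j\min(|x_j|,|y_j|)^p\Bigr)^{1/p}.
$$
Bound $|x_j+y_j|$ by the maximum plus the minimum of $|x_j|$ and $|y_j|$. Since $p\ge Q$,
$$
|x+y|_p\le(|x|_p^p+|y|_p^p)^{1/p}+W\le(|x|_p^Q+|y|_p^Q)^{1/Q}+W.
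$$
It therefore suffices to prove
$$
\|W\|_Q\le8\epsilon\|Z\|_Q+CLD. \tag{A.2}
$$

Fix $t\ge2LD$, take $x',y'$ from (ii), and let $H$ be the event that both approximation errors are at most $t$. With $M=2t/\epsilon$, define
$$
u_j=\Bigl(\frac{(|x_j'|-2t)_+}{M}\Bigr)^{p/2}1\{|x'|_p\le M\},
$$
and define $v$ from $y'$ in the same way. These vectors have nonnegative coordinates, and $|u|_2,|v|_2\le1$.

On $H\cap\{W>4t,\ Z\le t/\epsilon\}$ both indicators equal one. On the same event, both $(|x'_j|-2t)_+$ and $(|y'_j|-2t)_+$ are at least $(\min(|x_j|,|y_j|)-3t)_+$. The triangle inequality for $|\cdot|_p$ then gives $\langle u,v\rangle\ge((W-3t)/M)^p\ge1/L$.

Write $\psi(t)=\mathbb E\min(1,\epsilon Z/t)^p$, which dominates $\mathbb P\{Z>t/\epsilon\}$. By Markov's inequality and (A.1),
$$
\mathbb P\{W>4t\}\le\psi(t)+\mathbb PH^c+L\bigl(8\alpha(x',y')+|\mathbb Eu|_2|\mathbb Ev|_2\bigr). \tag{A.3}
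$$

On $H$, the coordinate $u_j$ vanishes unless $|x_j|>t$, and $|u|_2^2\le\min(1,\epsilon Z/t)^p$. By the Cauchy–Schwarz inequality and (i),
$$
|\mathbb E(u1_H)|_2^2\le N^{-1}\sum_j\mathbb P\{|x_j|>t\}\,\mathbb E(u_j^21_H)\le(D/t)\psi(t).
$$
Hence $|\mathbb Eu|_2^2\le2(D/t)\psi(t)+2\mathbb PH^c$, and likewise for $v$. Substituting in (A.3), and using (ii) and $t\ge2LD$, we find
$$
\mathbb P\{W>4t\}\le2\psi(t)+8LK_1(D/t)^q.
$$
Finally, $\int_0^\infty Qt^{Q-1}\psi(t)\,dt=\frac p{p-Q}\epsilon^Q\mathbb EZ^Q\le2\epsilon^Q\mathbb EZ^Q$. Integration gives
$$
\mathbb E(W/4)^Q\le(2LD)^Q+4\epsilon^Q\mathbb EZ^Q+\frac{8LK_1Q}{q-Q}D^Q,
$$
which implies (A.2). $\square$

For $0\le\theta<1$ define $\mu$, $z$ and $q$ by
$$
\mu=\frac{1-\theta}2,\qquad\frac1z=\theta+\frac{1-\theta}s,\qquad\frac1q=\frac1z+\frac{1-\mu}\lambda .
$$
At $\theta=0$ we have $q>Q$ and $\mu Q>1$. Fix $\theta_0\in(0,1)$ at which these two inequalities still hold. For $\theta\in\{0,\theta_0\}$ it follows that $2<z\le s$ and $1-2/z>1/\lambda$.

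Below, $\Lambda$ denotes a quantity $C\exp(C_0\sqrt{\log N})$ with $C\ge1$ and $C_0>0$. The constants may change from line to line. The constant $C_0$ depends only on $(\eta,\lambda,Q,s)$, while $C$ may also depend on the constants in (P) and (S).

**Lemma A.2.** *Assume (P) and (S). For $i\in T_n$ let $X_i\in\mathbb R^N$ be a measurable function of $\xi_{ni}$, with $\mathbb EX_i=0$ and $\mathbb E|X_i|_\infty^s\le1$. Put*
$$
S_B=\sum_{i\in B}X_i,\qquad w=1+\max_j\sum_{i\in T_n}\mathbb E|X_{ij}|.
$$
*Then, for $\theta\in\{0,\theta_0\}$ and every $B\subset T_n$,*
$$
\bigl\||S_B|_\infty\bigr\|_Q\le\Lambda w^{\theta/2}|B|^\mu.
$$

*Proof.* The argument is run first for $\theta=0$ and then for $\theta=\theta_0$. The second run uses the conclusion of the first.

Choose $\epsilon\in(0,1)$, depending only on $(\eta,\mu,Q)$, so that
$$
\chi:=(1+8\epsilon)(1-\eta)^{\mu-1/Q}+\epsilon^\mu<1.
$$
Take $p=2Q+\sqrt{\log N}$. Both $N^{1/p}$ and $(2/\epsilon)^p$ are then at most $\Lambda$. Define
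$$
\Gamma=\max_{\emptyset\ne B\subset T_n}|B|^{-\mu}\bigl\||S_B|_p\bigr\|_Q<\infty.
$$
It suffices to show that $\Gamma\le\Lambda w^{\theta/2}$. Let $B$ attain the maximum, and put $m=|B|$. If $m=1$ then $\Gamma\le1$. Otherwise split $B$ as in (S). We check the hypotheses of Lemma A.1 for $x=S_U$ and $y=S_V$, with
$$
D=\Lambda w^{\theta/2}m^\mu
$$
for a suitable $\Lambda$. The estimates are written for $x$; those for $y$ are identical.

*Single coordinates.* Interpolation gives $\|X_{ij}\|_z\le(\mathbb E|X_{ij}|)^\theta\le1$. By (3.3), (P) and concavity,
$$
\mathbb Ex_j^2\le C\sum_{i\in U}\|X_{ij}\|_z^2\le C\sum_{i\in U}(\mathbb E|X_{ij}|)^\theta\le Cm^{1-\theta}w^\theta.
$$
This gives hypothesis (i).

*Subsampling.* For an integer $1\le k\le m$, draw $I_1,\dots,I_k$ independently and uniformly from $U$, independently of the array. Put
$$
x^{(k)}=\frac{|U|}k\sum_{l\le k}X_{I_l}.
$$
Define $y^{(k)}$ from an independent sample of sites in $V$.

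Given the two samples of sites, (S) bounds the covariance between an event determined by $x^{(k)}$ and an event determined by $y^{(k)}$. The conditional probabilities of the two events are independent, because each depends on only one sample. Hence
$$
\alpha(x^{(k)},y^{(k)})\le K_\epsilon(k/m)^\lambda. \tag{A.4}
$$

For fixed vectors $b_i\in\mathbb R^N$ and $1\le u\le s$,
$$
\mathbb E\Bigl|\frac1k\sum_lb_{I_l}-\frac1{|U|}\sum_{i\in U}b_i\Bigr|_\infty^u\le\Bigl(\frac{C\log(2N)}k\Bigr)^{u/2}\,\mathbb E\max_j\Bigl(\frac1k\sum_lb_{I_l,j}^2\Bigr)^{u/2}. \tag{A.5}
$$
This follows from symmetrization (van der Vaart & Wellner 1996, Lemma 2.3.1), Hoeffding's inequality for the random signs, and a union bound over $j$.

Put $M_u=\max_j(k^{-1}\sum_l|X_{I_l,j}|^u)^{1/u}$. Then $\|M_s\|_s\le1$ and $M_2\le M_z\le M_1^\theta M_s^{1-\theta}$. Hölder's inequality gives $\|M_2\|_z\le(\mathbb EM_1)^\theta$. Applying (A.5) conditionally on the array, with $u=z$, we get
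$$
\bigl\||x^{(k)}-x|_\infty\bigr\|_z\le\Lambda mk^{-1/2}(\mathbb EM_1)^\theta. \tag{A.6}
$$

When $\theta=0$ the last factor is $1$. When $\theta=\theta_0$, apply the case $\theta=0$ of the present lemma to the vectors with coordinates $\frac12(|X_{ij}|-\mathbb E|X_{ij}|)$. This yields
$$
\mathbb E\max_j\frac1{|U|}\sum_{i\in U}|X_{ij}|\le\min(1,w/|U|)+\Lambda|U|^{-1/2}\le\Lambda(w/k)^{1/2},
$$
because $|U|\ge\eta k$ and $w\ge1$. By (A.5), with $u=1$ and $b_{ij}=|X_{ij}|$, the quantity $\mathbb EM_1$ exceeds the left side by at most $\Lambda k^{-1/2}$. So $\mathbb EM_1\le\Lambda(w/k)^{1/2}$.

In both cases (A.6) becomes
$$
\bigl\||x^{(k)}-x|_\infty\bigr\|_z\le\Lambda mk^{-1/2}(w/k)^{\theta/2}\le D(m/k)^{1-\mu}. \tag{A.7}
$$
The value of $D$ is now fixed.

*Choice of the sample size.* Given $t\ge D$, put $k^*=m(D/t)^{q/\lambda}\le m$. If $k^*\ge1$, take $x'=x^{(k)}$ and $y'=y^{(k)}$ with $k=\lfloor k^*\rfloor\ge k^*/2$. If $k^*<1$, take $x'=y'=0$, and note that $\||x|_\infty\|_z\le m\le Dm^{1-\mu}$.

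In either case, using (A.4) and (A.7) when $k^*\ge1$, we have $\alpha(x',y')\le K_\epsilon(D/t)^q$ and
$$
\bigl\||x'-x|_\infty\bigr\|_z\le2D(m/k^*)^{1-\mu}=2t(D/t)^{q/z}.
$$
The equality uses $q(1-\mu)/\lambda=1-q/z$. Markov's inequality now gives hypothesis (ii), with $K_1=K_\epsilon+2^{z+1}$.

*Closing the recursion.* Since $|U|,|V|\le(1-\eta)m$ and $\mu Q>1$,
$$
\bigl(|U|^{\mu Q}+|V|^{\mu Q}\bigr)^{1/Q}\le(1-\eta)^{\mu-1/Q}m^\mu.
$$
Also $\||S_G|_p\|_Q\le\Gamma(\epsilon m)^\mu$. Lemma A.1 and the triangle inequality yield
$$
\Gamma m^\mu=\bigl\||S_B|_p\bigr\|_Q\le\chi\Gamma m^\mu+C(2/\epsilon)^pD.
$$
Because $\chi<1$, it follows that $\Gamma\le\Lambda w^{\theta/2}$. $\square$

To deduce Lemma 3.1, apply Lemma A.2 with $\theta=\theta_0$, $B=T_n$ and
$$
X_{ij}=\frac{h_j(\xi_{ni})-\mathbb Eh_j(\xi_{ni})}{4K}.
$$
Here $w\le1+n\delta\le2n\delta$, so
$$
\Bigl\|\max_j|\nu_nh_j|\Bigr\|_Q\le4Kn^{-1/2}\Lambda(2n\delta)^{\theta_0/2}n^{(1-\theta_0)/2}=4K\Lambda(2\delta)^{\theta_0/2}.
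$$
This is the assertion, with $\beta=\theta_0/4$. $\square$
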